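# The Price of Ignoring Time Order in Adaptive Tail Index Estimation

Claude

*Autonomous unpublished manuscript*

The double bootstrap choice of the sample fraction uses only the order statistics. It is justified for independent observations from one fixed distribution, and it is applied to time series. We show that an estimator based on the order statistics cannot be both uniformly adaptive at the best rate and safe under weak dependence. Suppose that on independent data it attains, uniformly over each second-order class, the minimax rate for sample size $n/(\log n)^\theta$ with $\theta<1$. Then it has no polynomial rate of convergence on one particular exponentially mixing Pareto series. The obstruction disappears for $\theta>1$, and also when time order is used. For finitely many classes with summable polynomial mixing rates, we find all rate exponents that can be attained simultaneously, with and without time order. For a fixed marginal with negative second-order parameter, we give a choice of the sample fraction that uses only the order statistics and adapts to an unknown mixing rate of this kind.

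AMS subject classifications: 62G32, 62C20, 62M10.

Key words and phrases: tail index, sample fraction, adaptation, lower bound, mixing, symmetric estimator.

## 1. INTRODUCTION

Let $(X_i)$ be a stationary sequence whose marginal distribution function $F$ has a regularly varying tail with index $-1/\gamma<0$, and let $U$ be the inverse of $1/(1-F)$. In terms of the order statistics $X_{n,1}\le\dots\le X_{n,n}$, the estimator of Hill (1975) is

$$\gamma_n(k):=\frac1k\sum_{i=1}^k\log\frac{X_{n,n-i+1}}{X_{n,n-k}}.$$

Its bias is governed by the second-order condition

$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0,\tag{1.1}$$

where $\rho<0$ and $A$ is eventually of one sign. For independent observations the asymptotically optimal number $k_0(n)$ of order statistics satisfies $k_0A^2(n/k_0)\asymp1$, and it gives an error of order $k_0^{-1/2}$.

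Building on Hall (1990), Danielsson, de Haan, Peng and de Vries (2001) estimate $k_0(n)$ by two subsample bootstraps when $A(t)=ct^\rho$, with $c$ and $\rho$ unknown. Drees and Kaufmann (1998) give a sequential method, and Belzile and Davison (2026) review many later ones. We call an estimator *symmetric* if it is a function of the order statistics and, possibly, of independent random numbers. Hill's estimator at the double bootstrap choice is symmetric, as is any estimator read from a Hill plot.

One would like to improve the theorem of Danielsson *et al.* in two directions. The first is uniformity in $F$. Write $\beta=-\rho$. For known $\beta$ the minimax rate is $n^{-\beta/(1+2\beta)}$ (Hall and Welsh, 1984). Carpentier and Kim (2015) showed that for unknown $\beta$ it is necessary and sufficient to replace $n$ by $n/\log\log n$. Boucheron and Thomas (2015) reach this rate with Hill's estimator. Lederer, Sabourin and Taheri (2025) come within a power of $\log\log n$ without calibrating constants. All these estimators are symmetric, and the observations are assumed independent.

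The second direction is dependence. Danielsson *et al.* try their method on a moving average, a stochastic volatility process and asset returns, none of which is covered by their proofs. For deterministic $k$, limit theorems under dependence are given by Hsing (1991) and Drees (2000), among others.

We show that a symmetric estimator can have either improvement, but not both, and we determine the trade-off. The reason is that short, rare bursts of large values can make a sorted sample look like an independent sample with a different tail index. We are not aware of an earlier lower bound in this problem that separates symmetric estimators from general ones.

There are precedents elsewhere. In inverse problems, rules that do not use the noise level fail in the worst case (Bakushinskii, 1984), although they can work under further assumptions (Bauer and Reiß, 2008). Cai and Low (2005) study the cost of adapting between non-nested classes in Gaussian models.

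## 2. MAIN RESULTS

For $\beta>0$ and $K\ge2$, let $\mathcal F(\beta,K)$ consist of the distributions with

$$\log U(t)=\int_1^t\frac{\gamma+\eta(u)}{u}\,du,\qquad K^{-1}\le\gamma\le K,\quad \gamma+\eta>0,\quad|\eta(u)|\le Ku^{-\beta}.$$

Let $b(h)$ be the coefficient of absolute regularity. This is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge h}$ and the product of their laws. Among the stationary sequences with marginal in $\mathcal F(\beta,K)$, we write

* $\mathcal P(\beta,0,K)$ for the independent ones;
* $\mathcal E(\beta,K)$ for those with $b(h)\le Ke^{-h/K}$;
* $\mathcal P(\beta,a,K)$, where $0<a<1$, for those with $b(h)\le Kh^{-1/a}$.

Under a law $P$, the symbol $\gamma$ denotes the parameter of that law. Put

$$\varepsilon_n(\beta,\theta):=\big((\log n)^\theta/n\big)^{\beta/(1+2\beta)}.$$

**THEOREM 1.** *There is a stationary sequence $(Z_i)$ with standard exponential marginals, with $b(h)\le e^{-h}$, and with $\sup_{h\ge1}P(Z_h>z\mid Z_0>z)\to0$ as $z\to\infty$, which has the following property.*

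*Let $K\ge2$ and let $T_n$ be symmetric. Suppose that for every sufficiently small $\beta>0$ there is a $\theta<1$ such that*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\beta,0,2K)}P\big(|T_n-\gamma|>\varepsilon_n(\beta,\theta)\big)\le\tfrac14.\tag{2.1}$$

*Take any $\beta_0>0$ and $F\in\mathcal F(\beta_0,K)$, and let $X_i=U(e^{Z_i})$, so that $X_i$ has distribution $F$. Then for every $c>0$,*

$$\limsup_{n\to\infty}P\big(|T_n(X_1,\dots,X_n)-\gamma|>n^{-c}\big)>\tfrac12.$$

One sequence serves for all estimators, and its marginal may be exactly Pareto. Condition (2.1) holds whenever the minimax rates are attained up to powers of $\log\log n$. The next theorem shows that the critical value of $\theta$ is 1, and that symmetry is the cause.

**THEOREM 2.** (i) *There is a symmetric estimator such that, for all $\beta$, $K$ and $\theta>1$,*

$$\sup_{P\in\mathcal E(\beta,K)}P\big(|T_n-\gamma|>\varepsilon_n(\beta,\theta)\big)\to0.\tag{2.2}$$

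(ii) *There is an estimator, using time order, which satisfies (2.2) for all $\beta$, $K$ and $\theta>1$, and whose error is $O_P\big((\log\log n/n)^{\beta/(1+2\beta)}\big)$ uniformly on every $\mathcal P(\beta,0,K)$.*

Thus a symmetric estimator that is to withstand exponential mixing must pay $(\log n)^{1+o(1)}$ for adaptation, in place of $\log\log n$, even when the data are independent.

Under polynomial mixing the price is a power of $n$. Say that $T_n$ *has exponent $\kappa$ at $(\beta,a)$* if, for all $K$ and all $\kappa'<\kappa$,

$$\sup_{P\in\mathcal P(\beta,a,K)}P\big(|T_n-\gamma|>n^{-\kappa'}\big)\to0.$$

**THEOREM 3.** *Let $\beta_i>0$, $0\le a_i<1$ and $\kappa_i>0$ for $i=1,\dots,d$.*

(i) *Some symmetric estimator has exponent $\kappa_i$ at $(\beta_i,a_i)$ for every $i$ if and only if*

$$\min(\kappa_i,\kappa_j)\le\frac{\beta_i}{1+2\beta_i+a_j}\qquad\text{for all }i,j.\tag{2.3}$$

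(ii) *Some estimator has these exponents if and only if*

$$\kappa_i\le\frac{\beta_i}{1+2\beta_i+a_i}\quad\text{and}\quad\min(\kappa_i,\kappa_j)\le\frac{\beta_i}{(1+\beta_i)(1+a_j)}\qquad\text{for all }i,j.\tag{2.4}$$

For a single class both parts give the minimax exponent $\beta/(1+2\beta+a)$. Time order therefore affects the exponents only when one has to adapt.

**COROLLARY 4.** *A symmetric estimator can have the minimax exponent at all of finitely many points $(\beta_i,a_i)$ if and only if the classes are nested, that is, no pair has both $\beta_i<\beta_j$ and $a_i<a_j$.*

We return to the framework of Danielsson *et al.*, in which $F$ is fixed. There the sorted sample suffices. About the dependence we assume only that, for some $a\in[0,1)$ and $C_0<\infty$, and for all $n$ and $u$,

$$\operatorname{Var}\sum_{i=1}^n1\{X_i>u\}\le C_0\,n\,(1-F(u))^{1-a}.\tag{2.5}$$

This holds if $b(h)\le Kh^{-1/a}$, because the covariance at lag $h$ is at most $\min\{1-F(u),b(h)\}$.

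Replace $X_i$ by $\max(X_i,1)$ so that logarithms exist, and define

$$k_j:=\lceil n2^{-j}\rceil,\qquad D_j:=|\gamma_n(k_j)-\gamma_n(k_{j+1})|,\qquad j\ge j_0:=\lceil\log\log n\rceil.$$

Let $\hat\jmath$ be the first $j>j_0$ with

$$D_j>D_{j-1}\,(D_{j_0+1}/D_{j_0})^{1/2},\tag{2.6}$$

or $\lfloor\log_2n\rfloor$ if that is smaller. Put $\check k:=k_{\hat\jmath}$. In words, $k$ is halved until the increments of the Hill plot stop shrinking geometrically. The increments are the auxiliary statistics of Gomes and Oliveira (2001), and the rule is a relative of quasi-optimality in inverse problems.

**THEOREM 5.** *Suppose (1.1) holds with $\rho<0$, and (2.5) holds. Let $t_n\to\infty$ satisfy $t_n^{1+a}\sim nA^2(t_n)$. Then*

$$\gamma_n(\check k)-\gamma=O_P(|A(t_n)|),$$

*uniformly over the stationary sequences with the given $F$, $a$ and $C_0$.*

For $a=0$ the rate is $k_0^{-1/2}$. For $A(t)=ct^{-\beta}$ it is $n^{-\beta/(1+2\beta+a)}$, with no logarithmic loss. The rule can also serve as a safeguard for the double bootstrap.

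**COROLLARY 6.** *Let $\hat k$ be any symmetric choice of $k$, let $\omega_n\to\infty$, and put $R_n:=\min_{j_0\le j\le\log_2n}(D_j+k_j^{-1/2})$. Define $\tilde k:=\hat k$ if $|\gamma_n(\hat k)-\gamma_n(\check k)|\le\omega_nR_n$, and $\tilde k:=\check k$ otherwise. Under the conditions of Theorem 5,*

$$\gamma_n(\tilde k)-\gamma=O_P(\omega_n|A(t_n)|).$$

*If in addition the observations are independent and $\gamma_n(\hat k)-\gamma=O_P(k_0^{-1/2})$, then $P(\tilde k=\hat k)\to1$.*

*Remark 1.* The failure in Theorem 1 is established along a sparse sequence of sample sizes. We do not decide the case $\theta=1$. Theorem 5 concerns the rate, and not the constant in the mean squared error.

## 3. PROOFS

Distances between laws are in total variation. Constants $C$ depend only on fixed parameters, and $O_P$-terms are uniform over the class in question.

A *seed process* with parameters $(m,\pi)$, $\pi\le\frac12$, places a seed at each integer independently with probability $\nu$, where $1-(1-\nu)^m=\pi$. Then $m\nu\le2\pi$, and $m\nu\sim\pi$ as $\pi\to0$. A seed in $(i-m,i]$ is said to *cover* time $i$, so each time is covered with probability $\pi$.

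Each of our examples is built from independent seed processes with parameters $(m_j,\pi_j)$, whose seeds may carry i.i.d. marks. The variable $Z_i$ is a fixed function of the seeds covering $i$ and of an independent random number attached to $i$. Such a sequence is stationary, and

$$b(h)\le2\sum_{j:\,m_j>h}\pi_j.\tag{3.1}$$

To see this, rebuild $(Z_i)_{i\ge h}$ with an independent copy of the seeds at times $\le0$. The result is independent of the past. It differs from the original only if, for some $j$, one of the two versions has a seed in $(h-m_j,0]$.

A *layer* is a pair $(t,m)$, with $m$ an integer and $3\le m\le t$. With it we associate

$$s=\log t,\qquad L=\log m,\qquad q=\frac1L,\qquad\pi=\frac{1-1/m}{tL},$$

$$g(z)=\min\{(z-s)_+,L\},\qquad f(z)=\frac{e^{-z}g(z)}{\pi L}\quad(z>0).$$

The function $f$ is a probability density, and $\pi f(z)\le e^{-z}$.

Given finitely or countably many layers with $\sum q_j<1/20$, run a seed process $(m_j,\pi_j)$ for each. Let $I_i$ be the largest $j$ whose process covers $i$, and let $I_i=0$ if there is none. It is finite because $\sum\pi_j<\infty$. Put

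$$\mu_j=q_jP(I_i=j),\qquad\mu=\sum_{j\ge1}\mu_j,\qquad f_0(z)=\frac{e^{-z}-\sum_{j\ge1}\mu_jf_j(z)}{1-\mu}.$$

Since $\mu_jf_j(z)\le q_je^{-z}$, this is a density. Given $(I_i)$, draw the $Z_i$ independently. If $I_i=j\ge1$, draw from $f_j$ with probability $q_j$. In all other cases draw from $f_0$. Each $Z_i$ is then standard exponential.

The following lemma is the main step. It says that the sorted values imitate an independent sample with another tail index.

**LEMMA 7.** *Fix $\beta>0$ and layers $1,\dots,r-1$, possibly none, with $\sum_{j<r}q_j<1/20$. Add an $r$th layer $(t,m)$, depending on $n$, with*

$$m\to\infty,\qquad m\le t=(n/m)^{1/(1+2\beta)}.$$

*There are numbers $\delta_n\to0$, and a distribution $G$ on $(0,\infty)$ and a number $\lambda$ determined by $(I_i)$, such that the following hold with probability tending to one.*

(a) *Given $(I_i)$, the law of the order statistics of $Z_1,\dots,Z_n$ is within $2\sum_{j<r}q_j+\delta_n$ of that for an independent sample from $G$.*

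(b) *The function $Q(y)=G^{-1}(1-e^{-y})$ satisfies $Q(0)=0$ and $|Q'(y)-\lambda|\le\delta_ne^{-\beta y}$ for all $y>0$.*

(c) *$L^{-2}t^{-\beta}\le|\lambda-1|\le\delta_n$.*

*Proof.* Let $N_j=\#\{1\le i\le n:I_i=j\}$, $w_j=q_jN_j/n$ and $w=\sum_{j=1}^rw_j$. Given $(I_i)$, the numbers of draws from $f_1,\dots,f_r$ are independent $\mathrm{Bin}(N_j,q_j)$ variables. In an independent sample from

$$\bar f=(1-w)f_0+\sum_{j=1}^rw_jf_j$$

these numbers are multinomial, with total $\mathrm{Bin}(n,w)$.

The distance between $\mathrm{Bin}(N,q)$ and $\mathrm{Poisson}(Nq)$ is at most $q$ (Barbour and Hall, 1984). So the two vectors of counts are within $\sum_{j\le r}q_j$ and $w$, respectively, of a vector of independent $\mathrm{Poisson}(nw_j)$ variables. For the second bound, note that the allocation given the total is the same in both laws. Given the counts, the two sorted samples have the same law. Their distance is therefore at most $2\sum_{j\le r}q_j$.

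By the definition of $f_0$,

$$\bar f(z)\propto e^{-z}\Big(1+\sum_{j=1}^r\xi_jg_j(z)\Big),\qquad\xi_j=\frac1{\pi_jL_j}\Big(\frac{1-\mu}{1-w}\,w_j-\mu_j\Big).$$

For large $n$ the sequence $(I_i)$ is $m$-dependent, so $w_j-\mu_j=O_P(\sqrt{m/n})=O_P(t^{-\beta-1/2})$. Hence $\xi_j=o_P(1)$ for $j<r$. Since $\mu_r=q\pi$,

$$\xi_r=\frac{1-\mu}{1-w}\,\frac{N_r-n\pi}{n\pi L^2}+\frac{w-\mu}{(1-w)L^2}.\tag{3.2}$$

Let $W_i$ be the number of seeds of the last layer that cover $i$. Then

$$N_r=\sum_{i=1}^nW_i-\sum_{i=1}^n(W_i-1)_+.$$

Outside an event of probability at most $2m\nu\to0$, the first sum is $m$ times the number of seeds in $[1,n]$. That number is $\mathrm{Bin}(n,\nu)$, and $n\nu\sim t^{2\beta}/L\to\infty$. The second sum has variance at most

$$2mn\,EW_1(W_1-1)\le2mn(m\nu)^2=o(m^2n\nu).$$

Thus $(N_r-n\pi)/\sqrt{mn\pi}$ is asymptotically standard normal, and (3.2) gives

$$L^{3/2}t^\beta\xi_r\xrightarrow{d}N(0,1).\tag{3.3}$$

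The functions $g_j$, $j<r$, are constant beyond a fixed point $z_0$. Dividing by $1+\sum_{j<r}\xi_jL_j$, we find $\bar f\propto\phi$, where

$$\phi(z)=e^{-z}(1+\xi g(z))\quad\text{for }z\ge z_0,\qquad\xi=\xi_r(1+o_P(1)),$$

and $e^z\phi(z)=1+o_P(1)$ uniformly on $[0,z_0]$. Also $\xi L=o_P(1)$. Define

$$\lambda=1+\frac{\xi}{1+\xi L},\qquad\tilde\phi(z)=\begin{cases}\phi(z),&z\le s+L,\\ \phi(s+L)\,e^{-(z-s-L)/\lambda},&z>s+L,\end{cases}$$

and let $G$ have density proportional to $\tilde\phi$. Statement (c) follows from (3.3).

Both $\phi$ and $\tilde\phi$ have integral $1+o_P(1)$, and

$$\int\Big(\sqrt\phi-\sqrt{\tilde\phi}\Big)^2=\phi(s+L)\,\frac{(\lambda-1)^2}{1+\lambda}=O_P\Big(\frac{t^{-2\beta}}{L^3tm}\Big)=O_P\Big(\frac1{nL^3}\Big).$$

The squared Hellinger distance between $\bar f$ and $G$ is therefore $o_P(1/n)$. So their $n$-fold products are at distance $o_P(1)$, which proves (a).

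Finally, $Q'(y)=\int_z^\infty\tilde\phi\big/\tilde\phi(z)$ at $z=Q(y)$. This ratio is $1+o_P(1)$ uniformly on $[0,z_0]$, and direct integration gives

$$Q'(y)=\begin{cases}1+\xi e^{z-s},&z_0\le z\le s,\\ 1+\xi/(1+\xi(z-s)),&s\le z\le s+L,\\ \lambda,&z\ge s+L.\end{cases}$$

Moreover $y=z+o_P(1)$ uniformly for $z\le s+L$. Hence

$$\sup_ye^{\beta y}|Q'(y)-\lambda|=o_P(1)+O_P\big(|\xi|t^\beta+\xi^2L(tm)^\beta\big)=o_P(1),$$

by (3.3) and $m\le t$. This is (b). ∎

*Proof of Theorem 1.* Let $(\beta_r)_{r\ge1}$ take each of the values $1,\frac12,\frac13,\dots$ infinitely often. Suppose layers $1,\dots,r-1$ and a sample size $n_{r-1}$ have been chosen, with $n_0=1$. Apply Lemma 7 with $\beta=\beta_r$ and $m=\lfloor\log n/\log\log n\rfloor$. Fix $n=n_r>n_{r-1}$ so large that $\delta_n$ and the exceptional probability are at most $1/r$, and

$$q_r\le2^{-r}/21,\qquad2\pi_r\le2^{-r}e^{-m_r},\qquad n_{r-1}\pi_r\le2^{-r}.$$

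This is possible because $\pi_r$ decays like a power of $n$, while $e^{-m}=n^{-o(1)}$.

Let $(Z_i)$ be built from all the layers. Then (3.1) gives $b(h)\le e^{-h}$. Given $(I_i)$, the $Z_i$ are independent, and each exceeds $z$ with probability at most

$$\int_z^\infty f_0+\sup_{j\ge1}q_j\int_z^\infty f_j.$$

This quantity also bounds $P(Z_h>z\mid Z_0>z)$, and it tends to zero because $q_j\to0$.

Deleting the layers above $r$ changes each $I_i$ with probability at most $\sum_{j>r}\pi_j$. It changes $f_0$ by at most $C\sum_{j>r}\pi_j$ in $L^1$. So it changes the law of $(Z_1,\dots,Z_{n_r})$ by at most $C2^{-r}$, and at sample size $n_r$ we may work with the first $r$ layers only.

Choose $\beta<\min(c,\beta_0)$ of the form $1/l$ for which (2.1) holds. Let $r\to\infty$ with $\beta_r=\beta$, and put $n=n_r$. Take $G$ and $\lambda$ satisfying (a)–(c). If $Z\sim G$, then $U(e^Z)$ has tail quantile function $U_G$ with

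$$\frac{d}{dy}\log U_G(e^y)=\big(\gamma+\eta(e^{Q(y)})\big)Q'(y).$$

By (b), $Q(y)\ge\lambda y-\delta_n/\beta$, and eventually $\beta_0\lambda\ge\beta$. The derivative thus differs from $\gamma\lambda$ by at most $(K+o(1))e^{-\beta y}$. So the law of $U(e^Z)$ belongs to $\mathcal F(\beta,2K)$ and has parameter $\gamma\lambda$.

By (2.1), (a) and the symmetry of $T_n$,

$$P\big(|T_n-\gamma\lambda|\le\varepsilon_n(\beta,\theta)\big)\ge\tfrac34-\tfrac1{10}-o(1).$$

By (c), $|\lambda-1|\ge L^{-2}(m/n)^{\beta/(1+2\beta)}$. As $\theta<1$, this is of larger order than both $\varepsilon_n(\beta,\theta)$ and $n^{-c}$. The theorem follows. ∎

For the upper bounds we use the count ratios of Carpentier and Kim (2015) and a comparison in the manner of Goldenshluger and Lepski (2011). Put $J=\lceil\log^2n\rceil$ and $p_j=1-F(e^j)$.

**LEMMA 8.** *From intervals $[p_j^-,p_j^+]$, $0\le j\le J+1$, one can compute a number $T$ with the following property. Suppose $F\in\mathcal F(\beta,K)$ and every interval contains its $p_j$. Suppose also that for some $j\le J$ we have $|p_l^\pm/p_l-1|\le\epsilon$ for $l=j,j+1$. If $\epsilon+p_j^\beta$ is small enough, depending on $\beta$ and $K$, then*

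$$|T-\gamma|\le C(\epsilon+p_j^\beta).$$

*Moreover, for large $n$ and every $p\in[1/n,1]$, there is a $j\le J$ with $p_j\asymp p_{j+1}\asymp p$.*

*Proof.* We have

$$j=\gamma\log(1/p_j)+\int_1^{1/p_j}\eta(u)\,\frac{du}u.$$

Hence $p_j\asymp e^{-j/\gamma}$, which gives the last statement. It also follows that $\alpha_j:=\log(p_j/p_{j+1})$ satisfies $|\alpha_j-1/\gamma|\le c_j:=K^2p_j^\beta/\beta$.

Let $\hat\alpha_j$ and $\sigma_j$ be the midpoint and half-length of

$$\big[\log(p_j^-/p_{j+1}^+),\ \log(p_j^+/p_{j+1}^-)\big].$$

If $p_j^-$ or $p_{j+1}^-$ is not positive, take $\hat\alpha_j=0$ and $\sigma_j=\infty$. Put

$$B_j=\max_{j\le l\le J}\big(|\hat\alpha_j-\hat\alpha_l|-\sigma_l\big)_+,$$

and let $i$ minimize $B_i+\sigma_i$.

Coverage gives $B_j\le\sigma_j+2c_j$. The difference $|\hat\alpha_i-\hat\alpha_j|$ is at most $B_i+\sigma_j$ if $i\le j$, and at most $B_j+\sigma_i$ otherwise. In both cases it is at most $2(B_j+\sigma_j)$. Therefore $|\hat\alpha_i-1/\gamma|\le5(\sigma_j+c_j)$. Take $T=1/\hat\alpha_i$ if $\hat\alpha_i>0$, and $T=1$ otherwise. ∎

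We apply the lemma to two kinds of intervals. Let $x=5\log\log n$.

*Symmetric intervals.* Let $\hat p_j$ be the fraction of observations above $e^j$. Let $\psi$ be increasing, with $\psi(p)/p$ decreasing. Take the smallest closed interval containing all $p\in[0,1]$ with $|p-\hat p_j|\le\psi(p)$. If $|\hat p_j-p_j|\le\psi(p_j)\le p_j/3$, its endpoints have relative error at most $3\psi(p_j)/p_j$. So if

$$P\big(|\hat p_j-p_j|\le\psi(p_j)\text{ for all }j\le J+1\big)\to1,\tag{3.4}$$

Lemma 8 gives a symmetric estimator with error

$$O_P\big(p^\beta+\psi(p)/p\big).\tag{3.5}$$

Here and in (3.6), $p\in[1/n,1]$ is any sequence for which the bound tends to zero.

*Block intervals.* Cut the sample into blocks of length $m$ and keep $N=\lfloor n/(2m)\rfloor$ alternate blocks. By induction from the definition of $b$, their joint law is within $Nb(m)$ of that of independent blocks.

Consider the fractions of observations above $e^j$ in these blocks. Let $\bar Y_j$ be their mean and $V_j$ their unbiased sample variance, and take the interval

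$$\bar Y_j\pm\Big(\sqrt{2V_jx/N}+\frac{7x}{3(N-1)}\Big).$$

For $N\ge2$ i.i.d. variables in $[0,1]$, this interval misses the expectation with probability at most $4e^{-x}$ (Maurer and Pontil, 2009, Theorem 4). So if $Nb(m)\to0$, all $J+2$ intervals cover with probability tending to one.

The variance of a block fraction is always at most $p_j$. On $\mathcal P(\beta,a,K)$ it is at most $Cp_j^{1-a}/m$, by (2.5). Apply Markov's inequality to the two sample variances needed in Lemma 8. The error is then

$$O_P\Big(p^\beta+\sqrt{\frac{xv}{np}}+\frac{xm}{np}\Big),\tag{3.6}$$

where $v=m$ in general and $v=p^{-a}$ on $\mathcal P(\beta,a,K)$.

*Proof of Theorem 2.* Take $m=\lceil\log n\log\log n\rceil$. Then $nb(m)\to0$ uniformly on $\mathcal E(\beta,K)$.

For (i), let $N'=\lfloor n/m\rfloor$ and $\psi(p)=\sqrt{2px/N'}+x/N'$. Split the indices into residue classes modulo $m$. Compare each class with an independent sample and apply Bernstein's inequality. Since $\hat p_j$ is a weighted average of the class frequencies, the event in (3.4) fails with probability at most

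$$nb(m)+2m(J+2)e^{-x}\to0.$$

With $p=(mx/n)^{1/(1+2\beta)}$, the bound (3.5) is $O_P(p^\beta)$, and $p^\beta=o(\varepsilon_n(\beta,\theta))$ for $\theta>1$.

For (ii), use block intervals. The same $p$ and $v=m$ in (3.6) give (2.2). For independent data take $v=1$ and $p=(x/n)^{1/(1+2\beta)}$. The last term of (3.6) is then $mp^{2\beta}=o(p^\beta)$. ∎

*Proof of Theorem 3.* We start with sufficiency. Fix $\bar a\in[0,1)$ and consider the classes with $a\le\bar a$.

For $\psi(p)=(p^{1-\bar a}/n)^{1/2}\log^2n$, Chebyshev's inequality and (2.5) give (3.4). By (3.5), one symmetric estimator has error $O_P(n^{-\kappa}\log^2n)$ on each of these classes, where

$$\kappa=\frac{\beta}{1+2\beta+\bar a}.$$

For $m=\lceil n^{\bar a/(1+\bar a)}\log n\rceil$ we have $Nb(m)\to0$. By (3.6), one block estimator has error $O_P(n^{-\kappa}\log^2n)$ on each class, where now

$$\kappa=\min\Big\{\frac\beta{1+2\beta+a},\ \frac\beta{(1+\beta)(1+\bar a)}\Big\}.$$

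In both cases we took $p=n^{-\kappa/\beta}$.

Number the classes so that $\kappa_1\le\dots\le\kappa_d$. Let $T^{(i)}$ be the estimator of the relevant kind for $\bar a=\max_{j\ge i}a_j$. By (2.3) or (2.4), on every class $l\ge i$ the interval

$$H_i=\big[T^{(i)}-n^{-\kappa_i}\log^3n,\ T^{(i)}+n^{-\kappa_i}\log^3n\big]$$

contains $\gamma$ with probability tending to one. Project $T^{(d)}$ successively onto $H_d,H_{d-1},\dots,H_1$. On class $i$, the error after projection onto $H_i$ is at most $2n^{-\kappa_i}\log^3n$. The remaining intervals contain $\gamma$, so the remaining projections do not increase it. Symmetry is preserved throughout.

Necessity rests on three examples. In each of them $X_i=e^{Z_i}$.

*One class.* Let $t=n^{1/(1+2\beta+a)}\log n$ and $m=\lfloor t^a\rfloor$, and use a seed process $(m,1/t)$. Give each seed the mark $\log t+\lambda E$, with independent standard exponential variables $E$. If $i$ is covered, let $Z_i$ be the mark of the latest covering seed. Otherwise draw $Z_i$ from the exponential law conditioned on $[0,\log t]$.

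The marginal has $\gamma=\lambda$ and $\eta=(1-\lambda)1_{[1,t]}$. For $\lambda=1$ and $\lambda=1+t^{-\beta}$ the sequence belongs to $\mathcal P(\beta,a,2)$, by (3.1). It is independent if $a=0$. Only the marks depend on $\lambda$, so the Kullback–Leibler divergence between the two samples is at most

$$(n+m)\nu\,t^{-2\beta}\le Cnt^{-1-a-2\beta}\to0.$$

Hence no estimator has an exponent above $\beta/(1+2\beta+a)$. This is the first condition of (2.4). It also implies the pairwise conditions in (2.3) and (2.4) when $a_j=0$. From now on let $\beta=\beta_i$ and $a=a_j>0$.

*Two classes, symmetric estimators.* Apply Lemma 7 with a single layer and $m=\lfloor n^{a/(1+2\beta+a)}\rfloor$. Then $m\le t^a$ and $\pi\le1/t$. By (3.1), the Pareto sequence $(e^{Z_i})$ belongs to $\mathcal P(\beta_j,a,2)$. By (b) and (c), the independent sequence obtained from $G$ belongs to $\mathcal P(\beta,a_i,2)$.

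We have $t^{-\beta}\sim n^{-\beta/(1+2\beta+a)}$. Suppose a symmetric $T_n$ had both exponents above $\beta/(1+2\beta+a)$. By (a), with probability tending to one it would be within $o(L^{-2}t^{-\beta})$ of both $1$ and $\lambda$. This contradicts (c), and (2.3) follows.

*Two classes, all estimators.* We hide mass in an event that is not observed, as do Bahadur and Savage (1956). Let

$$m=\lfloor n^{a/(1+a)}\rfloor,\qquad t=n^{1/((1+a)(1+\beta))}\log n,\qquad\xi=t^{-\beta}.$$

The function $\phi(z)=\exp\{-z-\xi(z-\log t)_+\}$ has integral $1-\pi$, where

$$\pi=\frac{\xi}{(1+\xi)t}=o\big(n^{-1/(1+a)}\big).$$

Use a seed process $(m,\pi)$. Draw $Z_i$ from $(e^{-z}-\phi)/\pi$ at covered times and from $\phi/(1-\pi)$ at the others. The marginal of $X_i$ is Pareto with $\gamma=1$, and the sequence belongs to $\mathcal P(\beta_j,a,2)$ by (3.1).

With probability at least $1-2\pi(n+m)/m\to1$, none of the times $1,\dots,n$ is covered. The sample is then independent with density $\phi/(1-\pi)$. The corresponding law of $X_i$ has $\gamma=1/(1+\xi)$ and $|\eta|\le\xi1_{[1,(1+\xi)t]}$, so it lies in $\mathcal F(\beta,2)$ for large $n$. Two asymptotically indistinguishable samples thus have parameters that differ by $\xi/(1+\xi)$. This proves the second condition of (2.4). ∎

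*Proof of Corollary 4.* Insert the minimax exponents in (2.3). Its right side is at least $\kappa_j$ exactly when $\beta_i\ge\beta_j$, and at least $\kappa_i$ exactly when $a_i\ge a_j$. ∎

*Proof of Theorem 5.* We first show that for fixed $\epsilon>0$ and all sufficiently large $t=n/k$,

$$P\Big(\Big|\gamma_n(k)-\gamma-\frac{A(t)}{1-\rho}\Big|>(3\gamma+1)\epsilon|A(t)|\Big)\le\frac{Ct^{1+a}}{\epsilon^2nA^2(t)}.\tag{3.7}$$

As in the proof of Theorem 1 of Danielsson *et al.* (2001), condition (1.1) gives

$$\log U(t)=c_0+\gamma\log t+(1+o(1))A(t)/\rho.\tag{3.8}$$

Let $\delta=\epsilon|A(t)|$ and $v_\pm=\log U(t)\pm2\gamma\delta$, and put

$$N(v)=\#\{i\le n:\log X_i>v\},\qquad S(v)=\int_v^\infty N(y)\,dy.$$

For large $t$, (3.8) gives $v_-<\log U(te^{-\delta})$ and $\log U(te^\delta)<v_+$. So $EN(v_+)\le ke^{-\delta}$ and $EN(v_-)\ge ke^\delta$. By regular variation both expectations are asymptotic to $k$. Integrating (3.8), we obtain

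$$ES(\log U(t))=k\Big(\gamma+\frac{A(t)}{1-\rho}+o(A(t))\Big),$$

and $ES(v_\pm)$ differ from this by at most $3\gamma k\delta$.

By (2.5), the variances of $N(v_\pm)$ are at most $Ckt^a$. The same holds for $S(v_\pm)$, by Minkowski's inequality, regular variation and $a<1$. Outside an event of probability $Ct^a/(k\delta^2)$, these four variables are within $k\delta/2$ of their means. Then $N(v_+)\le k<N(v_-)$, so that

$$v_-<\log X_{n,n-k}\le v_+\qquad\text{and}\qquad S(v_+)\le k\gamma_n(k)\le S(v_-).$$

This proves (3.7).

Fix $M>1$ and let $j^*=\lfloor\log_2(t_n/M)\rfloor$. Apply (3.7) to $k_j$ for $j_0\le j\le j^*+1$. In this range $n/k_j\sim2^j$ uniformly. The bounds grow geometrically in $j$, so for large $n$ their sum is at most $C/(\epsilon^2M)$.

Choose $\epsilon$ small, depending only on $\gamma$ and $\rho$. Since $A(2t)/A(t)\to2^\rho$, outside the exceptional event we have $D_{j^*}\asymp|A(2^{j^*})|$ and

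$$2^{5\rho/4}\le D_j/D_{j-1}\le2^{3\rho/4},\qquad j_0<j\le j^*.\tag{3.9}$$

The square root in (2.6) then lies between $2^{5\rho/8}$ and $2^{3\rho/8}$. As $2^{3\rho/4}<2^{5\rho/8}$, we get $\hat\jmath>j^*$.

For $j^*<j<\hat\jmath$, the stopping rule itself gives $D_j\le2^{3\rho/8}D_{j-1}$, whatever the dependence. Therefore

$$|\gamma_n(\check k)-\gamma|\le|\gamma_n(k_{j^*})-\gamma|+\frac{D_{j^*}}{1-2^{3\rho/8}}\le CM^{-\rho}|A(t_n)|.$$

Since $M$ is arbitrary, the theorem follows. ∎

*Proof of Corollary 6.* On the event just used, $R_n\le D_{j^*}+k_{j^*}^{-1/2}=O(|A(t_n)|)$. With Theorem 5 this gives the first statement.

For independent data take $a=0$. By (3.9), $D_j\ge D_{j^*}$ for $j\le j^*$, while $k_j\le k_{j^*}$ for $j>j^*$. Hence

$$R_n\ge\min(D_{j^*},k_{j^*}^{-1/2})\ge c_Mk_0^{-1/2}$$

for some $c_M>0$. The difference $\gamma_n(\hat k)-\gamma_n(\check k)$ is $O_P(k_0^{-1/2})$. Let $n\to\infty$ and then $M\to\infty$. ∎

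## 4. EXAMPLES

### 4.1. *Two Classes*

Let the first class be independent with parameter $\beta_1$. Let the second have $\beta_2=2$ and mixing parameter $a$. Table I gives the two minimax exponents and, from Theorem 3, the largest exponent that one estimator can have on both classes.

**TABLE I.** Rate Exponents

| $\beta_1$ | $a$ | First class alone | Second class alone | Both, any estimator | Both, symmetric |
|---|---|---|---|---|---|
| 1 | 1/2 | 1/3 | 4/11 | 1/3 | 2/7 |
| 1/2 | 1/3 | 1/4 | 3/8 | 1/4 | 3/14 |
| 1/2 | 1/2 | 1/4 | 4/11 | 2/9 | 1/5 |

In the first two rows, an estimator that uses time order attains both minimax exponents. In every row, each symmetric estimator falls below the smaller of the two on at least one class.

### 4.2. *Moving Average and Stochastic Volatility*

Both dependent processes simulated by Danielsson *et al.* satisfy (2.5) with $a=0$. Their moving average is 1-dependent, so $C_0=3$ suffices.

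Their volatility process is conditionally independent given a Gaussian autoregression with coefficient $0.9$. For a threshold exceeded with probability $p$, the mean conditional variance of the count is at most $np$. Each conditional exceedance probability has variance at most $p$. Their correlation at lag $h$ is at most $0.9^h$, the maximal correlation of the Gaussian pair. So $C_0=20$ suffices.

Both marginals have $\rho=-2/3$. Theorem 5 therefore gives $\gamma_n(\check k)-\gamma=O_P(n^{-2/7})$, which is the rate of the optimally tuned Hill estimator for independent data.
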